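\documentclass[final,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{dfi}{Definition}
\newcommand{\mc}{\mathcal{C}}
\newcommand{\mr}{\mathcal{R}}
\newcommand{\mtx}{\mathcal{T_X}}
\newcommand{\mty}{\mathcal{T_Y}}
\newcommand{\mtz}{\mathcal{T_Z}}

\begin{document}

\title{A Short Proof of a Corrected Inner Bound for Empirical
Coordination in the Triangular Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the inner bound of Bereyhi, Bahrami, Mirmohseni and Aref for
empirical coordination in a triangular multiterminal network with finite
alphabets. As printed, the bound is false: each of its two regions lacks one
Markov condition, and a pair of independent bits gives a counterexample. With
these two conditions added, we prove the bound with all its rate expressions
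unchanged, boundary points included. Every sequence in the code is drawn by
rejection sampling, and every message consists of accepted indices reduced
modulo integers. The error analysis needs one geometric series and Chebyshev's
inequality. It uses no typical sets, no random bins or hash functions, and no
covering, packing, Markov or Poisson matching lemma.
\end{abstract}

\section{Introduction}
A receiver that holds correlated data needs a shorter description of a source.
Slepian and Wolf quantified the saving for lossless reconstruction \cite{sw},
and Wyner and Ziv did so for lossy reconstruction \cite{wz}. Berger and Tung
treated two separate lossy encoders \cite{berger,tung}. Their analysis relies
on the Markov lemma, which ensures that codewords chosen at different terminals
are jointly typical. Yamamoto placed the terminals in a cascade
\cite{yamamoto}, and Permuter and Weissman solved cascade and triangular
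problems with side information at the first two terminals \cite{pw}.

Cuff, Permuter and Cover replaced the distortion constraint by a prescribed
joint empirical distribution, and introduced a stronger Markov lemma for this
purpose \cite{cpc}. Bereyhi \emph{et al.} combined two of their models into the
Triangular Multiterminal Network (TMN) \cite{bbma}. The main result there,
\cite[Theorem~1]{bbma}, is an inner bound. It is argued through superposition
codebooks, random binning, covering and packing lemmas, and Fourier--Motzkin
elimination. A complete proof along those lines also needs a Markov lemma.

Later work avoids typicality by sampling each sequence exactly from shared
randomness. Li and Anantharam do this with the Poisson matching lemma
\cite{la}. Liu and Li extend the method to acyclic networks, including the
cascade \cite{ll}, and theirs is the shortest existing route we know to a bound
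of the present kind. In communication complexity, Braverman and Rao convey a
rejection sample to an informed receiver by sending a block number and random
hash values \cite{br}. Related one-shot protocols appear in \cite{ajw,pk}, and
Hill \emph{et al.} encode the rejection sampling index almost optimally when
there is no side information \cite{half}.

This paper gives a short, self-contained proof of the inner bound of
\cite{bbma}, after a necessary correction. The printed statement lets the
output $Z$ depend on an auxiliary variable $W$ that is unknown to the terminal
choosing $Z$, and we show that it is false. We remove that dependence and leave
the rates as they are. The plan of the proof, which is to sample exactly,
compare with an error-free run and then fix the randomness, follows
\cite{la,ll}. The sampler and the receiver's test are those of \cite{br}. The
simplification lies in the message, which is just the accepted index modulo an
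integer. This reduces the only lemma we need to a few lines, and five uses of
that lemma give either region.

Section~II fixes the model. Section~III states the corrected bound and the
counterexample, and Section~IV lists special cases. Section~V contains the
proofs.

\section{Problem Definition}
All alphabets, including the auxiliary ones, are finite. Logarithms are binary,
$H_b$ is the binary entropy function, and $X^n=(X_1,\ldots,X_n)$. Conditional
distributions given events of probability zero are fixed arbitrarily.

The pairs $(X_i,Y_i)$ are i.i.d.\ with distribution $p(x,y)$. Terminal $\mtx$
sees $X^n$, terminal $\mty$ sees $Y^n$, and terminal $\mtz$ produces the
output. There are three noiseless links: $\mc_1$ from $\mtx$ to $\mty$, $\mc_2$
from $\mty$ to $\mtz$, and $\mc_3$ from $\mtx$ to $\mtz$.

\begin{dfi}[Coordination Code]
A code of length $n$ and rates $(R_1,R_2,R_3)$ is given by deterministic maps
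$m_1(x^n)$, $m_2(y^n,m_1)$, $m_3(x^n)$ and $z^n(m_2,m_3)$, where $m_i$ takes at
most $2^{nR_i}$ values.
\end{dfi}

\begin{dfi}[Achievability]
Fix a target $p(x,y,z)=p(x,y)p(z|x,y)$. For a code of length $n$, let
$\hat p(x,y,z)$ be the fraction of positions at which the sources and the
output equal $(x,y,z)$, and put
\[
\Delta_n=\sum_{x,y,z}|\hat p(x,y,z)-p(x,y,z)|.
\]
A rate triple is achievable if there are codes with these rates for which
$\Delta_n\to0$ in probability.
\end{dfi}

Since $0\le\Delta_n\le2$, this is equivalent to $\mathbb{E}\Delta_n\to0$.

\section{Main Results}
Theorem~\ref{th:inner} is the corrected inner bound, and
Theorem~\ref{th:false} shows why a correction is needed. Every distribution
below is required to have the target as its $(X,Y,Z)$-marginal.

\begin{theorem}[Inner Bound]\label{th:inner}
Let $\mr_1$ be the set of triples satisfying
\begin{align}
R_1&\ge I(X;U,V|Y),\nonumber\\
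R_2&\ge I(X;U)+I(V,Y;Z|U)-I(W;Z|U),\nonumber\\
R_3&\ge I(X;W|U)\label{eq:r1}
\end{align}
for some distribution
\begin{equation}\label{eq:p1}
p(x,y)p(u|x)p(v|u,x)p(w|u,x)p(z|u,v,y).
\end{equation}
Let $\mr_2$ be the set of triples satisfying
\begin{align}
R_1&\ge I(X;U,V|Y),\nonumber\\
R_2&\ge I(X;U)+I(V,Y;W|U),\nonumber\\
R_3&\ge I(X;Z|U)-I(W;Z|U)\label{eq:r2}
\end{align}
for some distribution
\begin{equation}\label{eq:p2}
p(x,y)p(u|x)p(v|u,x)p(w|u,v,y)p(z|u,x).
\end{equation}
Then every triple in the convex hull of $\mr_1\cup\mr_2$ is achievable.
\end{theorem}

\begin{IEEEproof}[Outline of the proof]
Each of $U,V,W,Z$ has a shared random list of candidate sequences. A terminal
that knows the conditioning variables in the corresponding factor of
\eqref{eq:p1} or \eqref{eq:p2} picks a candidate by rejection sampling. As long
as the correct inputs are used, the resulting letters are exactly i.i.d.\ with
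the required distribution. To convey its choice, the terminal sends the index
modulo $M$. The receiver takes the first candidate in that residue class that
is plausible given what it already knows. If $G$ is sampled from $A$ and the
receiver knows $B$, the cost is $H(G|B)-H(G|A)$ bits per letter. Adding the
costs on each link gives \eqref{eq:r1} and \eqref{eq:r2}.
Section~\ref{sec:inner} has the details.
\end{IEEEproof}

\emph{Remark 1:} The inequalities \eqref{eq:r1} and \eqref{eq:r2} are those of
\cite[Theorem~1]{bbma}. The distributions printed there are
\begin{align}
&p(x,y)p(u|x)p(v|u,x)p(w|u,x)p(z|u,v,y,w),\label{eq:q1}\\
&p(x,y)p(u|x)p(v|u,x)p(w|u,y)p(z|u,x,w).\label{eq:q2}
\end{align}
Thus we add the Markov condition $W-(U,V,Y)-Z$ to the first region and
$W-(U,X)-Z$ to the second. In the second region we also allow $W$ to depend on
$V$. The conditions reflect the schemes of \cite{bbma} themselves, in which
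$Z^n$ is chosen without reference to $W^n$. The decoder there needs these two
sequences to be jointly typical, and that step is not justified.

\begin{theorem}[Counterexample]\label{th:false}
Let $X$ and $Y$ be independent uniform bits, and let $Z=(X,Y)$. The triple
$(0,0,1)$ satisfies \eqref{eq:r1} for a distribution of the form
\eqref{eq:q1}, and $(0,1,0)$ satisfies \eqref{eq:r2} for a distribution of the
form \eqref{eq:q2}. However, every achievable triple has $R_2+R_3\ge2$.
\end{theorem}

The proof is in Section~\ref{sec:false}.

\emph{Remark 2:} Every printed distribution can still be used, at modified
rates, by means of Shannon's strategy letters \cite{shannon}. Given
\eqref{eq:q1}, draw a vector $\tilde Z=(\tilde Z_w)_{w\in\mathcal W}$ from
$(U,V,Y)$ alone, in any way that gives $\tilde Z_w$ the conditional
distribution $p(z|u,v,y,w)$. Given \eqref{eq:q2}, draw it likewise from
$(U,X)$. Then $(X,Y,\tilde Z_W)$ has the target distribution, and
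\eqref{eq:p1} or \eqref{eq:p2} holds with $\tilde Z$ in place of $Z$. In
Section~\ref{sec:inner}, $\mtz$ recovers the $W$-sequence as well, so it can
output $\tilde Z_W$ letter by letter. The same proof therefore achieves
\eqref{eq:r1} or \eqref{eq:r2} with $\tilde Z$ in place of $Z$. Under the
Markov conditions of Remark~1, all coordinates of $\tilde Z$ can be taken
equal, which gives back the printed rates.

\emph{Remark 3:} The outer bound \cite[Theorem~2]{bbma} needs no separate
treatment. As printed, it puts no condition on its auxiliary variables, so it
holds with all of them constant.

\section{Examples}
\subsection{Constant $W$}
The added conditions are vacuous when $W$ is constant. In that case $\mr_1$
allows $R_3=0$, with $R_1\ge I(X;U,V|Y)$ and $R_2\ge I(X;U)+I(V,Y;Z|U)$. This
is the inner bound for the cascade multiterminal network
\cite[Theorem~8]{cpc}. If $V$ is constant too, $\mr_2$ gives
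\[
R_1\ge I(X;U|Y),\quad R_2\ge I(X;U),\quad R_3\ge I(X;Z|U),
\]
which is the capacity region when $Y$ is a function of $X$
\cite[Theorem~6]{cpc}. The key distribution and rate distortion examples of
\cite{bbma} also take $W$ constant, so the correction does not affect them.

\subsection{Key Distribution with a Helper}
The subtracted term $I(W;Z|U)$ remains useful after the correction. Suppose
that $\mtz$ must learn all but a vanishing fraction of a key $X^n$, so that
$Z=X$. In $\mr_2$, take $U$ and $V$ constant and any $p(w|y)$. Then
$(0,\,I(Y;W),\,H(X|W))$ is achievable. These are the helper rates of Wyner and
of Ahlswede and K\"orner; see \cite[Chapter~10]{ek}.

\section{Proofs}
A \emph{tape} over a finite set $\mathcal G$ is a sequence
$(\Gamma_j,\Lambda_j)_{j\ge1}$ of independent uniform points of
$\mathcal G\times(0,1)$. The tape and the two tests in the next lemma come from
\cite[Section~4]{br}. A residue class replaces both the block number and the
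hash values used there. It acts as a deterministic bin, much as blocks of
consecutive indices do in a finite random codebook \cite[Chapter~11]{ek}.

\begin{lemma}\label{lem}
Let $P$ and $Q$ be distributions on $\mathcal G$, let $\gamma\ge1$, and let $M$
be a positive integer. For a tape over $\mathcal G$, put
\begin{align}
J&=\min\{j:\Lambda_j<P(\Gamma_j)\},\label{eq:sel}\\
\hat J&=\min\{j\equiv J\ (\mathrm{mod}\ M):
\Lambda_j<\gamma Q(\Gamma_j)\}.\label{eq:rec}
\end{align}
Then $\Gamma_J$ has distribution $P$, and
\begin{equation}\label{eq:err}
\Pr(\hat J\ne J)\le
\Pr\big(P(\Gamma_J)>\gamma Q(\Gamma_J)\big)+\frac{\gamma}{M}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\theta=1/|\mathcal G|$. A point passes the test $\Lambda<P(\Gamma)$ with
probability $\theta$, and the test $\Lambda<\gamma Q(\Gamma)$ with positive
probability at most $\gamma\theta$. Hence both minima exist almost surely, and
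\[
\Pr(\Gamma_J=g)=\sum_{j\ge1}(1-\theta)^{j-1}\theta P(g)=P(g).
\]
If $P(\Gamma_J)\le\gamma Q(\Gamma_J)$, then point $J$ passes the second test.
An error then requires an earlier point of the same residue class to pass it
too. For $i<j$, the probability that $J=j$ and that point $i$ passes the second
test is at most $\gamma\theta\cdot(1-\theta)^{j-2}\theta$, by independence. At
most $(j-1)/M$ indices $i<j$ are congruent to $j$. The union bound therefore
contributes at most
\[
\frac{\gamma}{M}\sum_{j\ge2}(j-1)(1-\theta)^{j-2}\theta^2=\frac{\gamma}{M},
\]
which proves \eqref{eq:err}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:inner}}\label{sec:inner}
Fix a distribution of the form \eqref{eq:p1} or \eqref{eq:p2}. In the first
case use rows 1, 2, 3, 4a, 5a of Table~\ref{tab}, and in the second case use
rows 1, 2, 3, 4b, 5b. The factorization shows that each row used has the
following property.
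\begin{quote}
$(*)$ In the order $X,Y,U,V,W,Z$, the variables in $A$ and $B$ precede $G$, and
$G$ depends on its predecessors only through $A$.
\end{quote}
Define the cost of a row as $\rho=H(G|B)-H(G|A)$. By $(*)$ it also equals
$I(G;A|B)$, so it is nonnegative. These two formulas give the last column of
the table.

\begin{table}[t]
\caption{$G$ is sampled from $A$ and conveyed to a terminal knowing $B$}
\label{tab}
\centering
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccccl}
\hline
Row & Link & $G$ & $A$ & $B$ & Cost $\rho$\\
\hline
1 & $\mc_1$ & $U$ & $X$ & $Y$ & $I(X;U|Y)$\\
2 & $\mc_1$ & $V$ & $U,X$ & $U,Y$ & $I(X;V|U,Y)$\\
3 & $\mc_2$ & $U$ & $X$ & $\emptyset$ & $I(X;U)$\\
\hline
4a & $\mc_3$ & $W$ & $U,X$ & $U$ & $I(X;W|U)$\\
5a & $\mc_2$ & $Z$ & $U,V,Y$ & $U,W$ & $I(V,Y;Z|U)-I(W;Z|U)$\\
\hline
4b & $\mc_2$ & $W$ & $U,V,Y$ & $U$ & $I(V,Y;W|U)$\\
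5b & $\mc_3$ & $Z$ & $U,X$ & $U,W$ & $I(X;Z|U)-I(W;Z|U)$\\
\hline
\end{tabular}
\end{table}

\emph{Codebook Generation:} Let $n$ be large and
$k=\lfloor n-2n^{2/3}\rfloor$. Only the first $k$ source letters are coded, and
the last $n-k$ output letters are fixed arbitrarily. Draw four tapes, over
$\mathcal U^k$, $\mathcal V^k$, $\mathcal W^k$ and $\mathcal Z^k$,
independently of each other and of the sources. For each row put
\begin{align*}
P(g^k)&=\prod_{i=1}^k p_{G|A}(g_i|A_i), & M&=\lfloor2^{n\rho}\rfloor,\\
Q(g^k)&=\prod_{i=1}^k p_{G|B}(g_i|B_i), & \gamma&=2^{(n-n^{2/3})\rho}.
\end{align*}
To \emph{select} $G^k$ is to compute \eqref{eq:sel} on the tape of $G$ and take
$\Gamma_J$. To \emph{send} the row is to transmit $J\bmod M$. To \emph{recover}
$G^k$ is to compute \eqref{eq:rec} from the received residue and take
$\Gamma_{\hat J}$. A terminal uses its recovered version of any sequence or
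index that it did not select. Only finitely many $P$, $Q$ and residues can
occur, so for almost all tapes these searches end on every input.

\subsubsection*{The First Scheme}
$\mtx$ selects $U^k,V^k,W^k$ and sends rows 1, 2 and 4a. $\mty$ recovers $U^k$
and then $V^k$, selects $Z^k$, and sends rows 3 and 5a. $\mtz$ recovers
$U^k,W^k,Z^k$ in this order and outputs the last.

\subsubsection*{The Second Scheme}
$\mtx$ selects $U^k,V^k,Z^k$ and sends rows 1, 2 and 5b. $\mty$ recovers $U^k$
and then $V^k$, selects $W^k$, and sends rows 3 and 4b. $\mtz$ acts as before.

On each link the costs add up to the right-hand side in \eqref{eq:r1} or
\eqref{eq:r2}. Since $M\le2^{n\rho}$, the rate constraints are met.

\emph{Error Analysis:} Consider the \emph{ideal run}, which has the same
sources and tapes but gives every operation the true sequences and indices in
place of recovered ones. Take a row, and condition on the sources and on the
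tapes preceding that of $G$. By $(*)$, this fixes $P$ and $Q$, while the tape
of $G$ keeps its distribution. So Lemma~\ref{lem} applies. Its first assertion,
used for $U,V,W,Z$ in turn, shows that the tuples
$(X_i,Y_i,U_i,V_i,W_i,Z_i)$, $i\le k$, of the ideal run are i.i.d.\ with the
chosen distribution.

If a row has $\rho=0$, then
$p_{G|A}(\cdot|A)=p_{G|A,B}(\cdot|A,B)=p_{G|B}(\cdot|B)$ almost surely. Thus
$P=Q$ and $\gamma=M=1$, so $\hat J=J$. If $\rho>0$, then
$\log(P(G^k)/Q(G^k))$ is a sum of $k$ bounded i.i.d.\ terms. Its variance is
$O(n)$ and its mean is $k\rho\le\log\gamma-n^{2/3}\rho$. Chebyshev's inequality
and \eqref{eq:err} give
\[
\Pr(\hat J\ne J)\le\frac{O(n)}{n^{4/3}\rho^2}+2^{1-n^{2/3}\rho}\to0.
\]
So all five recoveries of the ideal run are correct with probability tending to
one. On this event the actual run coincides with the ideal run, because each
successive operation receives the same inputs in both. The law of large numbers
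and $k/n\to1$ now give $\mathbb E\Delta_n\to0$, where the average is over
sources and tapes. For each $n$, fix tapes for which all searches end and the
conditional mean of $\Delta_n$ is at most this average. The resulting codes are
deterministic, so $\mr_1\cup\mr_2$ is achievable.

Finally, consider a finite convex combination of achievable triples with
weights $\alpha_s>0$. Concatenate their codes of lengths
$\lfloor\alpha_sn\rfloor$ and fill the remaining $O(1)$ positions arbitrarily.
The rates are at most the combined rates. By the triangle inequality,
$\Delta_n$ is at most the sum of the deviations of the pieces plus $O(1/n)$,
and this tends to zero in probability.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:false}}\label{sec:false}
Take $U$ and $V$ constant. The choice $W=X$, $Z=(W,Y)$ has the form
\eqref{eq:q1}, and the right-hand sides of \eqref{eq:r1} are $0$, $1-1$ and
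$1$. The choice $W=Y$, $Z=(X,W)$ has the form \eqref{eq:q2}, and the right-hand
sides of \eqref{eq:r2} are $0$, $1$ and $1-1$.

Now take codes achieving $(R_1,R_2,R_3)$, with output $Z^n$. Let $\epsilon_n$
be the expected fraction of positions with $Z_i\ne(X_i,Y_i)$. Then
$\epsilon_n\le\mathbb E\Delta_n\to0$, and
\begin{align*}
n(R_2+R_3)&\stackrel{(a)}{\ge}H(Z^n)\ge I(X^n,Y^n;Z^n)\\
&\ge2n-\sum_{i=1}^nH(X_i,Y_i|Z_i)\\
&\stackrel{(b)}{\ge}n\big(2-H_b(\epsilon_n)-\epsilon_n\log3\big).
\end{align*}
Here $(a)$ holds because $Z^n$ is determined by $m_2$ and $m_3$, and $(b)$ uses
Fano's inequality and the concavity of $H_b$. Letting $n\to\infty$ gives
$R_2+R_3\ge2$.\hfill$\blacksquare$

\section{Conclusion}
The inner bound of \cite{bbma} fails as printed, and holds once a Markov
condition is added to each of its regions. Both corrected regions follow from
one estimate for rejection sampling. Exact sampling removes the need for joint
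typicality, and sending residues removes the need for random bins. The rates
are then read off by adding five costs.

\end{document}
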